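# Minimax estimation in generalized varying-coefficient models with infinite quasi-information

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized varying-coefficient models in which only the conditional mean and variance are specified. When the inverse link has a pole, or the variance function has a zero, inside the range of the linear predictor, the quasi-information can be infinite and the usual theory does not apply. We determine the pointwise minimax rates for one such singularity of any power order $\gamma\ge0$. We assume Hölder coefficients of order $s>1/2$, one slope bounded away from zero, an intercept, and at least two further covariates whose density is light-tailed, and positive and Lipschitz on a large box. The rate for the ratios of the coefficients changes at $\gamma=1$ and $\gamma=2$. The rate for the coefficient vector is the classical $n^{-s/(2s+1)}$ exactly when $\gamma<3$. For the inverse link with constant variance and $s=2$, the two rates are $n^{-1}$ and $n^{-3/5}$. All the rates are attained by explicit estimators based on iterated least squares.

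**Keywords** Generalized varying-coefficient models · Quasi-likelihood · Minimax rates · Nonregular estimation · Local polynomial regression

**Mathematics Subject Classification** Primary 62G08; Secondary 62C20, 62J12

## 1 Introduction

A generalized linear model (Nelder and Wedderburn 1972) relates the mean of a response to a linear predictor through a link function. Wedderburn (1974) showed that it can be fitted when nothing is known about the response distribution beyond its mean and variance. Hastie and Tibshirani (1993) allowed the coefficients to change with an index variable.

Combining these ideas, let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(U,X,Y)\in[0,1]\times\mathbb R^p\times\mathbb R$, with $X_1=1$ and

$$
E(Y\mid X,U)=F(\eta),\qquad \operatorname{Var}(Y\mid X,U)=\sigma^2V\{F(\eta)\},\qquad \eta=X^Tb(U). \tag{1}
$$

The inverse link $F$ and the variance function $V$ are known. The coefficient functions $b=(b_1,\dots,b_p)^T$ are unknown, and the conditional law of $Y$ is otherwise arbitrary. Write $S=(V\circ F)^{1/2}$. The quasi-information about $\eta$ is proportional to $\rho=(F'/S)^2$.

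Estimation in model (1) has a large literature. Fan et al. (1995) developed local polynomial quasi-likelihood. Fan and Chen (1999) and Cai et al. (2000) studied one-step versions, and Zhao et al. (2016) studied the fully iterated estimator for errors outside the exponential family. Lee et al. (2012) allowed several index variables, and Lin et al. (2022) allowed unknown link and variance functions. For coefficients of smoothness $s$, the benchmark in this work is the rate $n^{-s/(2s+1)}$ of Stone (1980). In nonparametric regression, Young et al. (2026) recently improved the constant at that rate by adapting to the error distribution.

The limit theory of local quasi-likelihood needs the expected Hessian, and hence $E\{\rho(\eta)XX^T\mid U\}$, to be finite. This can fail in simple models. The simulation of Zhao et al. (2016, Sect. 4.1) has $F(\eta)=3/(1+2\eta)$, $V(\mu)\propto\mu^2$ and normal covariates. There $\rho(\eta)\propto(1+2\eta)^{-2}$ is not integrable, and even $E|Y|$ is infinite. The quasi-information is also infinite for a rectified linear link with Poisson variance, and for the identity link with multiplicative noise when the mean changes sign. We ask how well $b$ can be estimated in such models.

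By shifting the intercept, we place the singularity at $\eta=0$. We suppose that $\rho(\eta)$ has order $|\eta|^{-\gamma}$ to the right of zero and at most that order to the left. Write $X=(Z^T,W)^T$ with $W=X_p$, and suppose that $b_p$ is positive. Then

$$
\eta=a(U)\{W-Z^T\beta(U)\},\qquad a=b_p,\qquad \beta=-(b_1,\dots,b_{p-1})^T/b_p .
$$

The ratios $\beta$ locate the singular surface, and $a$ sets the scale. Under conditions C1–C4 of Sect. 3, which include $p\ge3$ and $s>1/2$, we prove that the minimax rate for $\beta(u_0)$ is

$$
\delta_n=\begin{cases}
n^{-s/(2s+1)}, & 0\le\gamma<1,\\
(n\log n)^{-s/(2s+1)}, & \gamma=1,\\
n^{-s/\{(3-\gamma)s+1\}}, & 1<\gamma\le2,\\
n^{-\gamma s/(2s+\gamma)}, & \gamma\ge2,
\end{cases} \tag{2}
$$

and that the minimax rate for $b(u_0)$ is

$$
\varepsilon_n=N_n^{-s/(2s+1)},\qquad
N_n=\begin{cases}
n, & 0\le\gamma<3,\\
n\log n, & \gamma=3,\\
n^{1+2s(\gamma-3)/(2s+\gamma)}, & \gamma>3.
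\end{cases} \tag{3}
$$

Rates of the form $n^{-s/(\alpha s+1)}$ are familiar from nonregular problems with edges or irregular error distributions; see Korostelev and Tsybakov (1993), Jirak et al. (2014) and Baraud et al. (2017). The parametric theory is in Ibragimov and Has'minskii (1981). Closest to our setting, Baby et al. (2023) considered linear regression with normal covariates and normal noise proportional to a linear form. They used repeatedly refined weighted least squares to obtain a squared error of order $1/n+(p/n)^2$, up to logarithms. This is a constant-coefficient analogue of the case $\gamma=2$, and we borrow the idea of approaching the singular set in stages.

To our knowledge, (2) has not been obtained for singular models from two moments alone, and the rate (3) for $\gamma\ge3$ is new. For $\gamma>3$ it differs from what the usual two-point calculation suggests. The most informative observations are so sparse in $U$ that small oscillations of $\beta$ can imitate a change of $a$ at those observations.

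Section 2 constructs the estimators, and Sect. 3 states the conditions and theorems. Section 4 gives examples, Sect. 5 has concluding remarks, and the proofs are in the Appendix.

## 2 The estimation process

Let $L$ be the bound on the coefficients in condition C2 below, so that $1/L\le a\le L$ and $|\beta_j|\le L^2$. Final estimates of $a$ and $\beta$ are always truncated to these ranges. Put $\ell=\lceil s\rceil-1$, $P(t)=(1,t,\dots,t^\ell)^T$ and $M=pL^2+4$.

### 2.1 A quasi-likelihood step on a band

Given current estimates $\tilde a$ and $\tilde\beta$, define

$$
\tilde R=W-Z^T\tilde\beta(U),\qquad \tilde\eta=\tilde a(U)\tilde R,\qquad T=\tilde\eta+\frac{Y-F(\tilde\eta)}{F'(\tilde\eta)} .
$$

Here $T$ is the usual working response. It is most precise near the singular surface, but its linearization is valid only at distances larger than the current error. We therefore use a band of observations at a controlled distance from the surface. Within a band the quasi-likelihood weights all have the same order, so they can be omitted.

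Let $J\subset[0,1]$ be an interval of length $h$, and put $t=(U-\min J)/h$. Let $\tilde a$ and $\tilde\beta$ be polynomials of degree $\ell$ in $t$, with coefficient vector $\tilde\xi=(\tilde\xi_a,\tilde\xi_\beta)$. For $0<r\le1$, the *band step at distance $r$* uses the observations with

$$
U\in J,\qquad |Z|_\infty\le1,\qquad r<\tilde R\le2r .
$$

It regresses $(T-\tilde\eta)/\tilde a$, by ordinary least squares, on

$$
D=\big(\tilde R/(r\tilde a),\,-Z^T\big)^T\otimes P(t).
$$

If the fitted coefficients are $(v_a,v_\beta)$, the step returns $\xi^+=\tilde\xi+(v_a/r,v_\beta)$. It returns $\tilde\xi$ if the Gram matrix is singular or if $\tilde a$ leaves $[1/(2L),2L]$ on $J$. The natural norm at distance $r$ is

$$
\|\xi\|_r=(r^2|\xi_a|^2+|\xi_\beta|^2)^{1/2}.
$$

### 2.2 The implementation of the iteration

The inputs are $J$, a target accuracy $\delta$ and an exponent $\lambda\in[0,1]$. Set $e_k=c_12^{-k}$ and $r_k=2^{-\lambda k}$, and let $k_n$ be the largest integer with $2^{-k_n}\ge A\delta$. The constants $c_1$, $A$ and the integer $B$ below are fixed in Lemma 2.

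- **Step 1.** Fix $p$ linearly independent covariate values $x^{(l)}=(z,w)$ with $z_1=1$, $|z_j|\le1/2$ for $j\ge2$, and $M-2\le w\le M-1$. Split a quarter of the sample into $\lceil\log^2n\rceil$ equal blocks. In each block, average $Y$ over the observations within distance $1/\log n$ of $(\min J,x^{(l)})$. Let $\bar Y_l$ be the median of these averages.
- **Step 2.** Minimize $\max_l|\bar Y_l-F(x^{(l)T}v)|$ over $|v|_\infty\le L$, $v_p\ge1/L$. Let $\xi^{(0)}$ represent the constant functions $a$ and $\beta$ that correspond to a minimizer.
- **Step 3.** At stage $k$, put $j=k_n-k$ and take $Bj$ fresh blocks of $\lfloor n/(8Bj^3)\rfloor$ observations each. On every block, apply the band step at distance $r_k$ to $\xi^{(k)}$. Let $\bar\xi$ be the coordinatewise median of the results.
- **Step 4.** Put $\xi^{(k+1)}=\bar\xi$ if $\|\bar\xi-\xi^{(k)}\|_{r_k}\le2e_k$, and $\xi^{(k+1)}=\xi^{(k)}$ otherwise.
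- **Step 5.** Carry out Steps 3 and 4 for $k=0,\dots,k_n-1$, and return $\hat\xi=\xi^{(k_n)}$.

The iteration uses at most half of the sample. Taking medians over blocks is the device of Nemirovsky and Yudin (1983).

A *global pilot* is obtained by running the iteration on each of $\lceil1/h\rceil$ intervals that cover $[0,1]$, using the same observations, and truncating the resulting piecewise polynomials.

### 2.3 The final estimators

Fix $u_0\in(0,1)$. Unless stated otherwise, $J=[u_0,u_0+h]$, and the estimate at $u_0$ is the constant term of the fitted polynomial.

*The ratios.* If $\gamma\ne1$, run the iteration with $\delta=\delta_n$ and $h=\delta_n^{1/s}$. Take $\lambda=0$ for $\gamma<1$ and $\lambda=\min(1,2/\gamma)$ for $\gamma>1$. This gives $\hat\beta$.

If $\gamma=1$, run it with $\lambda=0$, $h=\delta_n^{1/s}$ and $\delta=(nh)^{-1/2}$. Starting each time from its output, apply one band step at every distance $r=2^{-l}\in[\delta^{1/4},1]$, using the other half of the sample. The average of the results gives $\hat\beta$.

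*The coefficients.* We put $\hat b=\hat a\,(-\hat\beta^T,1)^T$. If $\gamma<3$, obtain $\hat a$ from the iteration with $\lambda=0$, $\delta=\varepsilon_n$ and $h=\varepsilon_n^{1/s}$.

If $\gamma\ge3$, two bandwidths are needed. Compute a global pilot $(\tilde a,\tilde\beta)$ with $\lambda=2/\gamma$, $\delta=\delta_n$ and $h=\delta_n^{1/s}$. Put $r=\delta_n^{2/\gamma}$, $H=\varepsilon_n^{1/s}$ and

$$
\psi(v)=\sum_\tau\tau^{1-\gamma}\Big(\frac v\tau-\frac32\Big)\mathbf 1\{\tau<v\le2\tau\},
$$

where $\tau$ runs over the numbers $r,2r,4r,\dots$ that do not exceed $r^{1/2}$. Use the observations in the other half of the sample for which $t_i=(U_i-u_0)/H\in[0,1]$ and $|Z_i|_\infty\le1$, and solve

$$
\sum_i\psi(\tilde R_i)P(t_i)\{T_i-\tilde R_iP(t_i)^T\xi_a\}=0. \tag{4}
$$

Let $\hat a$ be the first coordinate of the solution, or $1$ if the system is singular. The function $\psi$ integrates to zero on every band. This removes the leading effect of the error in $\tilde\beta$, in the spirit of Robinson (1988).

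## 3 Asymptotic theory

We impose the following conditions, in which $C_0$ is a fixed constant.

**C1.** We have $p\ge3$, and $(U,X_2,\dots,X_p)$ has a density $f(u,x)\le C_0\exp(-|x|/C_0)$. On the box $\{0\le u\le1,\ |z|_\infty\le1,\ |w|\le M\}$, the density is bounded away from zero and uniformly Lipschitz in $w$.

**C2.** For some $s>1/2$ and $L\ge2$, each $b_j$ and its first $\ell$ derivatives are bounded by $L$, and $|b_j^{(\ell)}(u)-b_j^{(\ell)}(u')|\le L|u-u'|^{s-\ell}$. Moreover, $b_p\ge1/L$.

**C3.** Let $I$ be a symmetric open interval, possibly $\mathbb R$, that contains $2x^Tb(u)$ for every $b$ in C2 and every $(u,x)$ in the support of $f$. The functions $F$ and $S$ are continuously differentiable on $I\setminus\{0\}$. For some $\gamma\ge0$ and $\mu_*\in\mathbb R$, they satisfy there

$$
|F(\eta)-\mu_*|+|\eta F'(\eta)|\le C_0|\eta|^{1-\gamma/2}S(\eta),\qquad |\eta S'(\eta)|\le C_0S(\eta).
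$$

**C4.** On $I\cap(0,\infty)$, the function $F$ is twice continuously differentiable, $F'\ne0$, and

$$
|\eta F''(\eta)|\le C_0|F'(\eta)|,\qquad S(\eta)\le C_0|\eta|^{\gamma/2}|F'(\eta)|.
$$

Condition C1 allows normal covariates. Conditions C3 and C4 give $\rho(\eta)\asymp\eta^{-\gamma}$ for $\eta>0$, so the expected quasi-information is infinite exactly when $\gamma\ge1$. They allow $F$ to be constant for $\eta<0$.

Fix $f$, $F$, $V$ and $\sigma>0$. Let $\mathcal M$ be the set of all distributions that satisfy (1) with some $b$ as in C2. The infima below are over all estimators.

**Theorem 1** *Under C1–C4, for every $u_0\in(0,1)$,*

$$
\inf_{\check\beta}\sup_{\mathcal M}E|\check\beta-\beta(u_0)|^2\asymp\delta_n^2,
$$

*where $\delta_n$ is given by (2). The estimator $\hat\beta$ attains this rate.*

**Theorem 2** *Under C1–C4, for every $u_0\in(0,1)$,*

$$
\inf_{\check b}\sup_{\mathcal M}E|\check b-b(u_0)|^2\asymp\varepsilon_n^2,
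$$

*where $\varepsilon_n$ is given by (3). The estimator $\hat b$ attains this rate.*

The proofs give somewhat more. The upper bounds use only C1, C2, C4 and the inequality $\operatorname{Var}(Y\mid X,U)\le\sigma^2S^2(\eta)$. They therefore survive misspecification of the variance by any bounded factor. The estimators depend on $f$ and $\sigma$ only through bounds on the constants involved. For $\gamma\ge2$, both lower bounds hold even if the errors are known to be normal.

For $1<\gamma<3$ the coefficient vector has the classical rate, but its error can be confined to one direction. To see this, let $s=2$ and compute two global pilots from $\lfloor n/\log n\rfloor$ observations, with the tuning of Sect. 2.3. Take $\tilde a$ from the one with $\lambda=0$, and $\tilde\beta$ from the one with $\lambda=\min(1,2/\gamma)$. Among the other observations, retain those with $|X|\le\log n$ and $|\tilde R|\ge1/\log n$. Let $a^\dagger$ be the local linear fit of $T/\tilde R$ on $U$ at $u_0$, with weights $K\{(U-u_0)/h\}\tilde\eta^2\rho(\tilde\eta)$. Put $b^\dagger=a^\dagger(-\tilde\beta(u_0)^T,1)^T$.

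**Theorem 3** *Assume C1–C4 with $s=2$ and $1<\gamma<3$, and assume that C4 also holds on $I\cap(-\infty,0)$. Suppose that $b_p$ is twice continuously differentiable near $u_0\in(0,1)$, that $f(\cdot,x)$ is continuous at $u_0$ for almost every $x$, and that $E\{|Y-F(\eta)|^3\mid X,U\}\le C_0S^3(\eta)$. Let $K$ be a bounded symmetric density on $[-1,1]$, and let $h\asymp n^{-1/5}$. Then, with all functions evaluated at $u_0$,*

$$
\sqrt{nh}\Big\{b^\dagger-b-\frac{h^2}2\,\frac{b_p''}{b_p}\,b\int t^2K\Big\}\xrightarrow{D}N\Big(0,\ \frac{\sigma^2\int K^2}{\Pi}\,bb^T\Big),
$$

*where $\Pi=\int\eta^2\rho(\eta)f(u_0,x)\,dx<\infty$ and $\eta=x^Tb(u_0)$.*

The covariance has rank one. It agrees with the classical quasi-likelihood formula for the model with the single coefficient $a$, in which $\beta$ is known.

## 4 Examples

Let $V(\mu)=|\mu|^\nu$ with $\nu\ge0$. Let $F(\eta)=\operatorname{sgn}(\eta)|\eta|^\kappa$ with $\kappa\ne0$, or $F(\eta)=\max(\eta,0)^\kappa$ with $\kappa>0$. We call these the power models. They satisfy C3 and C4 on $I=\mathbb R$ with

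$$
\gamma=2-\kappa(2-\nu),
$$

provided that this number is nonnegative. Table 1 lists some cases.

**Table 1** Minimax rates for $s=2$

| $F(\eta)$ | $V(\mu)$ | $\gamma$ | Ratios | Coefficient vector |
|---|---|---|---|---|
| $\eta$ | $1$ | $0$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $\max(\eta,0)$ | $\mu$ | $1$ | $(n\log n)^{-2/5}$ | $n^{-2/5}$ |
| $\max(\eta,0)$ | $\mu^{3/2}$ | $3/2$ | $n^{-1/2}$ | $n^{-2/5}$ |
| $\eta$ or $1/\eta$ | $\mu^2$ | $2$ | $n^{-2/3}$ | $n^{-2/5}$ |
| $1/\eta$ | $\lvert\mu\rvert$ | $3$ | $n^{-6/7}$ | $(n\log n)^{-2/5}$ |
| $1/\eta$ | $1$ | $4$ | $n^{-1}$ | $n^{-3/5}$ |

The simulation model of Zhao et al. (2016) belongs to the fourth row. One shifts the intercept by $1/2$ and restricts $U$ to a compact subinterval of $(0,1)$, where their slope $8u(1-u)$ is bounded below. In that model $\eta^2\rho(\eta)$ is constant, so the covariance in Theorem 3 does not depend on the distribution of $X$.

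For $\gamma>3$, a two-point argument that perturbs $a$ alone gives the lower bound $n^{-s(\gamma-2)/(2s+\gamma-2)}$. This is of smaller order than $\varepsilon_n$. In the last row it equals $n^{-2/3}$, whereas the minimax rate is $n^{-3/5}$.

When $\gamma<2$, knowing only two moments can cost a power of $n$.

**Corollary 1** *Consider a power model with $\nu>0$ and $0\le\gamma<2$, under C1 and C2 and with $\sigma$ known. Restrict $\mathcal M$ by the condition $E[\{Y-F(\eta)\}^4\mid X,U]\le C_1\sigma^4S^4(\eta)$, where $C_1\ge3$. Then the minimax rate for $\beta(u_0)$ improves from $\delta_n$ to $n^{-s/(s+1)}$.*

## 5 Concluding remarks

A singularity of the quasi-information invalidates the usual limit theory, but it can make estimation easier. Under C1–C4, the ratios of the coefficients can be estimated faster than the classical rate exactly when $\gamma\ge1$, and the whole coefficient vector exactly when $\gamma\ge3$. Two moments suffice for these gains.

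The estimators use the smoothness $s$ and tuning constants that we have not optimized, and we have not studied them numerically. The assumption $p\ge3$ is used only in the lower bound of Theorem 2 for $\gamma\ge3$. We leave open that case with $p=2$, as well as models with several singular values of the predictor.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the member of $\mathcal M$, and $n$ is taken large.

### Two lemmas on the iteration

Direct substitution gives

$$
\eta-\tilde\eta=(a-\tilde a)\tilde R-aZ^T(\beta-\tilde\beta). \tag{5}
$$

By C4, $|F'|$ changes by at most a constant factor when its positive argument changes by a factor of at most two. Hence, if $\tilde\eta>0$ and $|\eta-\tilde\eta|\le\tilde\eta/2$, Taylor's formula and C4 give

$$
|E(T\mid X,U)-\eta|\le C(\eta-\tilde\eta)^2/\tilde\eta,\qquad \operatorname{Var}(T\mid X,U)\le C\tilde\eta^\gamma. \tag{6}
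$$

Let $\xi^*$ be the coefficient vector, in the variable $t$, of the Taylor polynomials of $a$ and $\beta$ at $\min J$. By C2, these approximate $a$ and $\beta$ on $J$ with error at most $Ch^s$.

**Lemma 1** *There is $c_0>0$ with the following property. Suppose that $\|\tilde\xi-\xi^*\|_r\le e$ and $h^s\le e\le c_0r$. Apply the band step to $n'$ fresh observations, and put $N=n'hr$. Outside an event that depends only on the covariates and has probability at most $C\exp(-cN)$, we have $\xi^+-\xi^*=\Delta_1+\Delta_2$, where, given the covariates,*

$$
\|\Delta_1\|_r\le C(e^2/r+h^s),\qquad E\Delta_2=0,\qquad E\|\Delta_2\|_r^2\le Cr^\gamma/N .
$$

*The term $\Delta_2$ is linear in the centred responses of the band.*

*Proof* On $J$ we have $|\tilde a-a|\le Ce/r$ and $|\tilde\beta-\beta|\le Ce$. For small $c_0$, it follows that $\tilde a\in[1/(2L),2L]$ and that the band lies in the box of C1. By (5), we also have $|\eta-\tilde\eta|\le Ce\le\tilde\eta/2$ on the band. By (5) and (6), the variable $(T-\tilde\eta)/\tilde a$ has conditional variance at most $Cr^\gamma$ and conditional mean

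$$
D^T\big(r(\xi_a^*-\tilde\xi_a),\ \xi_\beta^*-\tilde\xi_\beta\big)+O(e^2/r+h^s).
$$

On the band, $D$ is bounded, and $(t,X_2,\dots,X_{p-1},\tilde R/r)$ has density between $chr$ and $Chr$. The functions $v,1,x_2,\dots,x_{p-1}$ are linearly independent on $[1,2]\times[-1,1]^{p-2}$. Integrating first over these variables and then over $t$, we find that $E(DD^T\mathbf 1_{\rm band})$ has smallest eigenvalue at least $chr$.

By Bernstein's inequality, with probability at least $1-C\exp(-cN)$, the band contains at most $CN$ observations and the Gram matrix has smallest eigenvalue at least $cN$. On this event, the least squares formula gives the stated bounds. ∎

**Lemma 2** *Let $q\ge1$, $0\le\lambda\le1$ and $\lambda\gamma\le2$, and put $\alpha=2+\lambda(1-\gamma)>0$. The constants $c_1,B,A$ can be chosen so that, whenever $h^s\le\delta\to0$ and $nh\delta^\alpha\ge1$,*

$$
E|\hat\xi_\beta-\xi_\beta^*|^q\le C\delta^q .
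$$

*If $\lambda<1$, then also $E|\hat\xi_a-\xi_a^*|^q\le C\delta^{(1-\lambda)q}$.*

*Proof* Since $\delta\ge n^{-1/\alpha}$, we have $k_n=O(\log n)$. Call $\xi^{(k)}$ *accurate* if $\|\xi^{(k)}-\xi^*\|_{r_k}\le e_k$.

Near the points $x^{(l)}$, the predictor lies in a fixed compact subset of $I\cap(0,\infty)$. By Chebyshev's inequality, each average in Step 1 is uniformly consistent for $F\{x^{(l)T}b(\min J)\}$. The map $v\mapsto(F(x^{(l)T}v))_l$ is continuous and injective on the compact set in Step 2. The nonconstant coefficients in $\xi^*$ are $O(h)$. Hoeffding's inequality for the medians therefore shows that $\xi^{(0)}$ is accurate except with probability $C\exp(-c\log^2n)$.

Suppose that $\xi^{(k)}$ is accurate, and put $j=k_n-k$. For each block at stage $k$, the quantities in Lemma 1 satisfy

$$
\frac{e_k}{r_k}\le c_1,\qquad \frac{h^s}{e_k}\le\frac1{c_1A},\qquad
N\ge\frac{Ne_k^2}{r_k^\gamma}\ge\frac{c_1^2(A2^j)^\alpha}{16Bj^3}.
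$$

Choose $c_1$ small, then $B$ with $\exp(-B/8)\le2^{-q-1}$, and then $A$ large. By Lemma 1 and Chebyshev's inequality, each block gives

$$
\|\xi^+-\xi^*\|_{r_k}\le e_{k+1}/\sqrt{p(\ell+1)}
$$

with probability at least $3/4$. Except with probability $\exp(-Bj/8)$, more than half of the blocks do so. In that case $\|\bar\xi-\xi^*\|_{r_k}\le e_{k+1}$, Step 4 accepts $\bar\xi$, and $\xi^{(k+1)}$ is accurate.

If $\xi^{(k)}$ is accurate, Step 4 ensures, whatever happens later, that

$$
|\hat\xi_\beta-\xi_\beta^*|\le e_k+2\sum_{l\ge k}e_l\le C2^j\delta .
$$

For $\lambda<1$ it also ensures that $|\hat\xi_a-\xi_a^*|\le Ce_k/r_k\le C(2^j\delta)^{1-\lambda}$. If $\xi^{(0)}$ is not accurate, the same errors are bounded by a constant. Summing over the first stage at which accuracy is lost proves the lemma, because $\sum_j2^{qj}\exp(-Bj/8)<\infty$. ∎

### Proof of the upper bounds in Theorems 1 and 2

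*Theorem 1.* For $\gamma\ne1$, the choices in Sect. 2.3 give $\alpha=2$, $3-\gamma$ or $2/\gamma$, and $nh\delta_n^\alpha=1$. Lemma 2 gives the result.

For $\gamma=1$ we have $\delta=\delta_n(\log n)^{1/2}$. By Lemma 2 with $q=12$, the output of the iteration is within $e=\delta^{3/4}$ of $\xi^*$, except with probability $C\delta^3$. Lemma 1 then applies to every band with $r\ge\delta^{1/4}$, and its exceptional events are negligible. Each band has bias at most $C(\delta^{5/4}+\delta_n)\le C\delta_n$ and variance at most $C/(nh)$. The bands are disjoint, so their noise terms are conditionally independent, and there are at least $c\log n$ of them. Their average has variance at most $C/(nh\log n)=C\delta_n^2$. Truncation controls the risk on the exceptional events.

*Theorem 2.* Since $\delta_n\le\varepsilon_n$, it suffices to bound the error of $\hat a$. For $\gamma<3$, this is Lemma 2 with $\lambda=0$.

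Let $\gamma\ge3$, and take $\delta=\delta_n$, $h$, $r$ and $H$ as in Sect. 2.3. Put $m=H/h$. Let $\Lambda=\log n$ if $\gamma=3$, and $\Lambda=1$ otherwise. Then

$$
nhr=1,\quad N_n=nr^{3-\gamma}\Lambda,\quad \varepsilon_n=\delta(r^2\Lambda)^{-s/(2s+1)},\quad m=(r^2\Lambda)^{-1/(2s+1)}. \tag{7}
$$

In particular, $\delta/r$ and $1/m$ are $O(n^{-c})$, and $m\Lambda=o(n)$. Also $\delta^2/r^2=o(\varepsilon_n)$, because $\gamma/2-2+2s/(2s+1)>0$ for $s>1/2$.

Let $e(u)=r|\tilde a(u)-a(u)|+|\tilde\beta(u)-\beta(u)|$. By Lemma 2, $E\sup_Je^q\le C\delta^q$ on each interval $J$ of the cover. Hence, for any fixed $c>0$ and a large fixed $q$,

$$
\Pr(\sup e>cr)\le Ch^{-1}(\delta/r)^q\le\varepsilon_n^2 .
$$

Condition on a pilot with $\sup e\le cr$, where $c$ is small. On the support of $\psi$, (5) gives $|\eta-\tilde\eta|\le C\tilde Re/r\le\tilde\eta/2$.

Let $\xi_a^*$ now be the Taylor coefficients of $a$ on $[u_0,u_0+H]$. By (5) and (6),

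$$
T-\tilde RP(t)^T\xi_a^*=\Delta_1+\Delta_2+\Delta_3 .
$$

Here $\Delta_1$ is conditionally centred with variance at most $C\tilde R^\gamma$, and

$$
\Delta_2=aZ^T(\tilde\beta-\beta),\qquad |\Delta_3|\le C\tilde R(H^s+e^2/r^2).
$$

Put $\Gamma=\sum_\tau\tau^{3-\gamma}\asymp r^{3-\gamma}\Lambda$, so that $nH\Gamma\asymp\varepsilon_n^{-2}$. Integration band by band gives

$$
\int v\psi=\frac\Gamma{12},\quad \int v|\psi|+\int v^\gamma\psi^2\le C\Gamma,\quad \int\psi^2\le\frac{C\Gamma}{r^{\gamma}},\quad \int v^2\psi^2\le\frac{C\Gamma^2}r. \tag{8}
$$

Write $f_v=f(u,z,z^T\tilde\beta(u)+v)$. Since $f_v$ is Lipschitz in $v$ and $\psi$ integrates to zero on each band,

$$
\Big|\int\psi(v)f_v\,dv\Big|\le C\Gamma,\qquad \int v\psi(v)f_v\,dv=\frac{f_0\Gamma}{12}+O(r^{1/2}\Gamma). \tag{9}
$$

The normalized matrix of the system (4) is $G=(nH\Gamma)^{-1}\sum_i\psi(\tilde R_i)\tilde R_iP(t_i)P(t_i)^T$. By (9), its mean has smallest eigenvalue at least $c$. Its summands, and the variances of its entries, are bounded by $C/(nHr)=C/m$. By Bernstein's inequality, $\|G^{-1}\|\le C$ except with probability $C\exp(-cm)$.

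The error of the solution of (4) is $G^{-1}(\Sigma_1+\Sigma_2+\Sigma_3)$, where $\Sigma_l=(nH\Gamma)^{-1}\sum_i\psi(\tilde R_i)P(t_i)\Delta_{l,i}$. Let $\langle\cdot\rangle$ denote the average over $[u_0,u_0+H]$. We bound squared means and variances by (8) and (9), noting that $\Delta_2$ does not depend on $W$. This gives

$$
\begin{aligned}
E|\Sigma_1|^2&\le C\varepsilon_n^2,\\
E|\Sigma_2|^2&\le C\langle e^2\rangle(1+\varepsilon_n^2r^{-\gamma}),\\
E|\Sigma_3|^2&\le C\big\langle(H^s+e^2/r^2)^2\big\rangle(1+1/m).
\end{aligned}
$$

Now average over the pilot and use $r^\gamma=\delta^2$. Since $\hat a$ is truncated,

$$
E|\hat a-a(u_0)|^2\le C(\varepsilon_n^2+\delta^2+\delta^4/r^4)\le C\varepsilon_n^2 .\qquad∎
$$

### Proof of the lower bounds in Theorems 1 and 2

Write TV for the total variation distance, and $\operatorname{Hel}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We use the inequalities $\mathrm{TV}^2\le\operatorname{Hel}^2\le2\,\mathrm{TV}$ and the subadditivity of $\operatorname{Hel}^2$ over products.

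We also use Le Cam's bound (see Tsybakov 2009, Chap. 2). Suppose that the target is constant under each of two priors, that its two values differ by $\Delta$, and that the two mixture laws of the sample have $\mathrm{TV}\le1/2$. Then the minimax squared risk is at least $\Delta^2/16$.

For $\eta,\eta'\in I\setminus\{0\}$, put $\bar\eta=\max(|\eta|,|\eta'|)$ and

$$
d_\gamma^2(\eta,\eta')=\min\{1,\ (\eta-\eta')^2(1+\bar\eta^{-\gamma})\}.
$$

**Lemma 3** *Assume C3.*

*(a) The normal laws with the moments (1) at $\eta$ and $\eta'$ satisfy $\operatorname{Hel}^2\le Cd^2_{\max(\gamma,2)}(\eta,\eta')$.*

*(b) For every $\gamma\ge0$, there are laws with the moments (1) at $\eta$ and $\eta'$ such that $\operatorname{Hel}^2\le Cd_\gamma^2(\eta,\eta')+4n^{-2}$.*

*Proof* By C3, on each side of zero $S$ is either positive or identically zero, and in the second case $F=\mu_*$ there. If $|\eta-\eta'|\le\bar\eta/2$, then $S(\eta)\asymp S(\eta')$ and

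$$
|F(\eta)-F(\eta')|\le C|\eta-\eta'|\bar\eta^{-\gamma/2}S(\eta),\qquad |S(\eta)-S(\eta')|\le C|\eta-\eta'|\bar\eta^{-1}S(\eta).
$$

The formula for the Hellinger distance between normal laws then gives (a). If $|\eta-\eta'|>\bar\eta/2$, then $d^2_{\max(\gamma,2)}\ge1/4$, and (a) is trivial.

For (b), we may assume $\gamma<2$. Label the two required pairs of means and standard deviations $(\mu_0,\sigma_0)$ and $(\mu_1,\sigma_1)$, with $\sigma_0\le\sigma_1$. Put $\Delta=\mu_1-\mu_0$. Then

$$
|\Delta|\le C|\eta-\eta'|\bar\eta^{-\gamma/2}\sigma_1 .
$$

For $|\eta-\eta'|\le\bar\eta/2$ this was shown above, and otherwise it follows from the bound on $|F-\mu_*|$ in C3.

Let the first law have mass $1-n^{-2}$ at $\mu_0$ and mass $n^{-2}/2$ at each of $\mu_0\pm n\sigma_0$. If $\Delta=0$, define the second law in the same way, with $\sigma_1$ in place of $\sigma_0$. Otherwise give it mass $\theta=\Delta^2/(\Delta^2+\sigma_1^2)$ at $\mu_0+\Delta/\theta$, and the remaining mass at $\mu_0$. These laws have the required moments, and $\mathrm{TV}\le Cd_\gamma^2+2n^{-2}$. ∎

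Part (b) is an elementary substitute for the exact Hellinger bound under moment constraints of Nishiyama (2020).

Let $\varphi$ be a smooth function supported in $[-1,1]$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Below, $c_2$ is a small amplitude on which the constants $C$ do not depend.

*Theorem 1.* Let $h=\delta_n^{1/s}$, and compare

$$
\eta^0=W\qquad\text{with}\qquad\eta^1=W+c_2\delta_n\varphi\{(U-u_0)/h\}.
$$

Both satisfy C2, and their values of $\beta(u_0)$ differ by $c_2\delta_n$. At each covariate value use the laws of Lemma 3(b). For small $\Delta>0$,

$$
\int d_\gamma^2(w,w+\Delta)\exp(-|w|/C)\,dw\le C\Delta^2+C\int_0^1\min\Big\{1,\frac{\Delta^2}{(w+\Delta)^\gamma}\Big\}dw\le C\Omega(\Delta).
$$

Here $\Omega(\Delta)$ equals $\Delta^2$, $\Delta^2\log(1/\Delta)$, $\Delta^{3-\gamma}$ and $\Delta^{2/\gamma}$ in the four cases of (2), and in each case $nh\Omega(\delta_n)\asymp1$. The two laws of the sample satisfy $\operatorname{Hel}^2\le Cnh\Omega(c_2\delta_n)+4/n$, which is at most $1/4$ for small $c_2$. Le Cam's bound applies.

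*Theorem 2 for $\gamma<3$.* Let $H=\varepsilon_n^{1/s}$, and compare $\eta^0=W$ with $\eta^1=W[1+c_2\varepsilon_n\varphi\{(U-u_0)/H\}]$. The function $w^2(1+|w|^{-\gamma})$ is integrable near zero. Hence $\operatorname{Hel}^2\le Cc_2^2nH\varepsilon_n^2+4/n\le1/4$ for small $c_2$, and Le Cam's bound applies.

*Theorem 2 for $\gamma\ge3$.* We use normal errors and the notation of (7). The idea is to hide the change of scale in a random perturbation of $(b_1,b_2)$.

**The two priors.** In this proof only, put

$$
t_i=(U_i-u_0)/h,\qquad w_i=W_i/r,\qquad z_i=(1,X_{i2})^T,\qquad y_i=w_i\varphi(t_i/m).
$$

Let $\chi\ge0$ be smooth, vanish outside $(-1,1)$, and satisfy $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Fix a large integer $k>\gamma$. Identify a vector $x\in\mathbb R^{2(k+1)}$ with the $\mathbb R^2$-valued polynomial $x(t)$ of degree at most $k$ that has these coefficients.

Let the vectors $\omega_j\in\mathbb R^{2(k+1)}$, $|j|\le m+1$, be independent, with independent coordinates of density $\cos^2(\pi v/2)$ on $[-1,1]$. Define

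$$
\zeta_\omega(t)=c_3\delta\sum_j\chi(t-j)\,\omega_j(t-j).
$$

Under both priors, let $(b_1,b_2)^T=\zeta_\omega\{(u-u_0)/h\}$ and $b_3=\dots=b_{p-1}=0$. Let $b_p=1$ under the first prior and $b_p=1+c_2\varepsilon_n\varphi\{(u-u_0)/H\}$ under the second. Since $h^s=\delta$, condition C2 holds for small $c_2$ and a small fixed $c_3$. The predictors are

$$
\eta_i^0(\omega)=W_i+z_i^T\zeta_\omega(t_i),\qquad \eta_i^1(\omega)=\eta_i^0(\omega)+c_2\varepsilon_nr\,y_i .
$$

**Reduction to interpolation problems.** Condition on the covariates, and let $Q_0$ and $Q_1$ be the two mixture laws of the responses. With probability tending to one, $\max_i|z_i|\le\log^2n$. Put $w_*=\delta r^{-1}\log^3n=O(n^{-c})$. On that event, $|w_i|>w_*$ implies $|\eta_i^0(\omega)|\ge|W_i|/2$ for every $\omega$ in the support of the prior.

Let $\varrho_i=r^\gamma+|w_i|^{-\gamma}$ if $|w_i|>w_*$, and $\varrho_i=\infty$ otherwise, with the convention $\infty\cdot0=0$. Define

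$$
\mathcal I_j=\min_x\Big[|x|^2+\sum_{i:\,|t_i-j|<1}\varrho_i\{y_i-z_i^Tx(t_i-j)\}^2\Big].
$$

Suppose that all the $\mathcal I_j$ are finite, with minimizers $x_j$, and put $v_j=c_2\varepsilon_nr\,x_j/(c_3\delta)$. The square root of the coordinate density is Lipschitz and compactly supported. Hence two draws $\omega,\omega'$ from the prior can be coupled so that $\omega'=\omega-v$, except with probability $C|v|$.

For each $i$, either $y_i=0$ or $\sum_{|j|\le m+1}\chi(t_i-j)=1$. Therefore

$$
\eta_i^1(\omega-v)-\eta_i^0(\omega)=c_2\varepsilon_nr\sum_j\chi(t_i-j)\{y_i-z_i^Tx_j(t_i-j)\}.
$$

This difference vanishes when $|w_i|\le w_*$. For the other observations, apply Lemma 3(a) and Jensen's inequality. Since $r^\gamma=\delta^2$, and $(\varepsilon_nr/\delta)^2=1/(m\Lambda)$ by (7), we obtain $\mathrm{TV}^2(Q_0,Q_1)\le Cc_2^2(m\Lambda)^{-1}\sum_j\mathcal I_j$. Because $\mathrm{TV}\le1$ and $m\Lambda=o(n)$, it follows that

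$$
\mathrm{TV}^2(Q_0,Q_1)\le\frac{Cc_2^2}{m\Lambda}\sum_j\min(\mathcal I_j,n),
$$

whether or not the $\mathcal I_j$ are finite. It remains to prove that

$$
E\min(\mathcal I_j,n)\le C\Lambda. \tag{10}
$$

Indeed, (10) makes the expected total variation distance at most $Cc_2+o(1)$, and Le Cam's bound then gives the theorem.

**The outer observations.** Fix $j$, and write $t_i$ for $t_i-j$. Call an observation with $|t_i|<1$ *inner* if $|w_i|\le1$, and *outer* otherwise. Let $\mathcal I(y)$ be the minimum in the definition of $\mathcal I_j$ when the sum runs over the inner observations only. Its minimizer has $|x|^2\le\mathcal I(y)$, so

$$
\mathcal I_j\le\mathcal I(y)\Big(1+C\sum_{\rm outer}\varrho_i|z_i|^2\Big)+2\sum_{\rm outer}\varrho_iw_i^2 .
$$

Given the inner observations, the others are independent with density at most $2f$. By C1 and $nhr=1$, the conditional means of the two sums are at most

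$$
Cr^{\gamma-1}(1+r^{1-\gamma})\le C\qquad\text{and}\qquad Cr^{\gamma-3}\Big(1+\int_r^1v^{2-\gamma}dv\Big)\le C\Lambda .
$$

Thus (10) follows once we show that $E\min\{\mathcal I(y),n\}\le C$.

**The inner observations.** Let $N$ be their number. The probability that more than $k$ of them have $|w_i|\le w_*$ is at most $(Cw_*)^{k+1}\le1/n$, if $k$ is large. That event contributes at most one to the expectation, and we exclude it.

The map $y\mapsto\mathcal I(y)^{1/2}$ is subadditive and absolutely homogeneous. Hence

$$
\mathcal I(y)\le N\sum_iw_i^2\,\mathcal I(\mathbf 1_i),
$$

where $\mathbf 1_i$ is the $i$th unit vector. The choice $x=0$ gives $\mathcal I(\mathbf 1_i)\le\varrho_i$.

For a second bound, let $\mathcal S_i$ consist of the $\min(k,N-1)$ other inner observations with the smallest values of $|w_l|$. There is a $2\times2$ polynomial matrix $\Phi(t)$ of degree at most $k$, with bounded coefficients and not depending on $z_i$, such that

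$$
z_l^T\Phi(t_l)=0\quad(l\in\mathcal S_i),\qquad |\det\Phi(t)|=\prod_{l\in\mathcal S_i}|t-t_l| .
$$

To construct it, start from the identity matrix. For each $l\in\mathcal S_i$ in turn, replace $\Phi(t)$ by $\Phi(t)O\operatorname{diag}(1,t-t_l)$, where the rotation $O$ makes the first entry of $z_l^T\Phi(t_l)O$ vanish. Multiplication on the right preserves the earlier constraints.

Put $G_i=|\Phi(t_i)^Tz_i|^2$ and $x(t)=\Phi(t)\Phi(t_i)^Tz_i/G_i$. Then $z_i^Tx(t_i)=1$, $z_l^Tx(t_l)=0$ for $l\in\mathcal S_i$, and $|x|^2\le C/G_i$. Consequently,

$$
\mathcal I(\mathbf 1_i)\le\frac{CB_i}{G_i},\qquad B_i=1+\sum_{l\ {\rm inner},\ l\notin\mathcal S_i\cup\{i\}}|z_l|^2|w_l|^{-\gamma}.
$$

Fix $\theta<1$ so close to one that $\gamma(1-\theta)\le2$ and $w_*^{2\theta}n^{1-\theta}\le1$. We take a weighted geometric mean of two bounds, with weight $\theta$ on $Cw_i^2B_i/G_i$. The other bound is $w_i^2\varrho_i\le2|w_i|^{2-\gamma}$ if $|w_i|>w_*$, and $n$ otherwise. In both cases,

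$$
\min\{w_i^2\mathcal I(\mathbf 1_i),n\}\le CB_iG_i^{-\theta}.
$$

By C1 and $nhr=1$, it follows that

$$
E\min\{\mathcal I(y),n\}\le1+\sum_{N\ge1}\frac{C^N}{N!}\,N^2\,E_N(B_1G_1^{-\theta}). \tag{11}
$$

Under $E_N$, the variables $t_l$, $w_l$ and $X_{l2}$, $l\le N$, are all independent. The first two are uniform on $[-1,1]$, and the third has a fixed Laplace distribution.

For every invertible $2\times2$ matrix $\Phi$,

$$
\int_{\mathbb R}|\Phi^T(1,v)^T|^{-2}\,dv=\frac\pi{|\det\Phi|}.
$$

By Jensen's inequality, the mean of $G_1^{-\theta}$ over $z_1$ is therefore at most $C\prod_{l\in\mathcal S_1}|t_1-t_l|^{-\theta}$. Since $\theta<1$, this has bounded mean over the $t_l$. The factor $B_1$ involves neither $z_1$ nor the $t_l$.

Finally, the $(k+1)$th smallest of the $|w_l|$ is below $v$ with probability at most $(Nv)^{k+1}$. Since $k>\gamma$, this gives $E_NB_1\le CN^{k+2}$. The series in (11) converges, which proves (10). ∎

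### Proof of Theorem 3

By Lemma 2 with large $q$ and a union bound over the cover, with probability tending to one,

$$
\sup|\tilde\beta-\beta|\le n^{-2/5-c},\qquad \sup|\tilde a-a|\le n^{-1/3}.
$$

The first bound uses $\gamma>1$. Condition on such pilots. For the retained observations, (5) gives $\eta/\tilde\eta=1+O(n^{-1/3})$. The bounds (6) now hold for both signs, with $|\tilde\eta|$ in place of $\tilde\eta$ on their right sides. Writing $\varpi=\tilde\eta^2\rho(\tilde\eta)$, we obtain, uniformly,

$$
E(T/\tilde R\mid X,U)=a(U)+o(n^{-2/5}),\qquad \operatorname{Var}(T/\tilde R\mid X,U)=\{1+o(1)\}\frac{\sigma^2a^2(U)}{\varpi}.
$$

Set $\varpi=0$ for discarded observations. Then $\varpi$ is bounded by a power of $\log n$, and $\varpi\le C|\eta|^{2-\gamma}$. Since $\gamma<3$, this bound and C1 give uniform integrability. Hence $\int\varpi f(u,x)\,dx\to\Pi$, uniformly in $|u-u_0|\le h$.

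It follows that the weighted local linear Gram matrix, in the variable $(U-u_0)/h$ and divided by $nh$, converges in probability to $\Pi\operatorname{diag}(1,\int t^2K)$. Taylor's formula gives the bias $\frac12h^2a''(u_0)\int t^2K+o_P(h^2)$. The third-moment assumption and the logarithmic bound on $\varpi$ give Lyapunov's condition. So the centred term, multiplied by $\sqrt{nh}$, converges in law to $N\{0,\sigma^2a^2(u_0)\int K^2/\Pi\}$. The theorem follows from

$$
b^\dagger=a^\dagger\,b(u_0)/a(u_0)+o_P(n^{-2/5}).\qquad∎
$$

### Proof of Corollary 1

The response $Y^2$ has conditional mean $F_2=F^2+\sigma^2S^2$ and conditional variance at most $CF_2^2$. For $\eta>0$ we have $F_2(\eta)=\eta^{2\kappa}+\sigma^2\eta^{\kappa\nu}$, and the two exponents are nonzero and have the same sign. Hence C4 holds with $\gamma=2$ when both $F$ and $S$ are replaced by $F_2$. The upper bound of Theorem 1, applied to $Y^2$, gives the rate $n^{-s/(s+1)}$.

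Normal errors satisfy the fourth-moment restriction. By Lemma 3(a), the two-point argument for Theorem 1 applies to them with $\gamma$ replaced by $2$, and gives the matching lower bound. ∎
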